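\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Db}{\overline D}
\newcommand{\calC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Inf}{Inf}
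\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp Cheeger inequalities and the limits of\\ $k$-way clustering in signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the clustering of an arbitrary signed graph into three or more groups. Spectral methods for this task, such as SPONGE and the Signed Laplacian, have been analyzed under stochastic block models, and Cucuringu, Singh, Sulem and Tyagi asked for a Cheeger inequality in this setting. We prove one for weak structural balance. After an optimal regularization, the smallest eigenvalue $\lambda$ of the Balanced Normalized Cut operator and the quality $h$ of the best cluster satisfy $\lambda\le h\le\sqrt{\lambda\ln(1/\lambda)/\pi}+4\sqrt\lambda$. Both the logarithm and the leading constant are sharp.

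We then determine how well an efficient algorithm can cluster the whole graph. Suppose that some partition into $k\ge3$ clusters violates a fraction $\e$ of the edges. A regularized spectral relaxation finds a partition, with more clusters, that violates a fraction
\[
(1+o(1))\sqrt{\frac{2}{\pi}\cdot\frac{k-2}{k-1}\cdot\e\ln\frac1\e}\qquad(\e\to0).
\]
Under the Unique Games Conjecture, no polynomial-time algorithm has a smaller leading constant. The main step is an unconditional theorem in Gaussian space: simplex partitions minimize noise sensitivity to first order, uniformly in the dimension and in the number of parts.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\paragraph{Signed graphs.}
In a signed graph, positive edges record similarity or trust, and negative edges record the opposite. A partition of the nodes \emph{violates} a positive edge whose endpoints it separates, and a negative edge whose endpoints it keeps together. The graph is \emph{balanced} if some partition into two groups violates no edge. It is \emph{weakly balanced} \cite{Dav67} if this holds for some partition into any number of groups. The purpose of signed clustering is to find a partition with few violations when the graph is close to being weakly balanced.

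\paragraph{Spectral clustering and Cheeger inequalities.}
For two groups, the theory is essentially complete. The smallest eigenvalue of the Signed Laplacian \cite{Kun10} satisfies a Cheeger inequality \cite{Tre12,AL20}. If a bipartition violates a fraction $\e$ of the edges, one can efficiently find a bipartition that violates $(2/\pi+o(1))\sqrt\e$ \cite{GW95}, and the constant is optimal under the Unique Games Conjecture \cite{KKMO07,MOO10}.

With more groups, the Signed Laplacian no longer measures the right quantity. A clique of negative edges is weakly balanced, yet its smallest normalized eigenvalue is close to $1$. This defect led to the Balanced Normalized Cut \cite{CWD12} and to SPONGE \cite{SPONGE19}.

\paragraph{Motivation.}
Cucuringu, Singh, Sulem and Tyagi \cite{CSST20} proved that regularized versions of SPONGE and of the Signed Laplacian recover $k$ planted clusters when the underlying graph is Erd\H os--R\'enyi and the sign errors are independent. Networks of trust or of correlations need not have either property. Among their open questions, they list a Cheeger inequality for signed graphs, which would be a guarantee free of such assumptions. We give such an inequality. We also answer the question behind it: on an arbitrary signed graph that has a good $k$-way clustering, what is the best that a spectral method, or any efficient method, can promise?

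\paragraph{Paper outline.}
The rest of this section fixes notation, reviews earlier work and lists the contributions. Section~\ref{sec:setup} defines the relaxations and the algorithms, and Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:gauss}, the core of the paper, proves the Gaussian theorem, and Section~\ref{sec:lower} derives the lower bounds from it. Section~\ref{sec:concl} lists open problems. The published results that we use are stated in Appendix~\ref{app:tools}.

\subsection{Notation}
A signed graph $G$ on a finite set $V$ is a pair $(A^+,A^-)$ of symmetric matrices with nonnegative entries. Loops and overlapping supports are allowed; Remark~\ref{rem:simple} shows that the lower bounds do not depend on this. We write $A=A^+-A^-$, $D^\pm=\diag(A^\pm\one)$, $L^\pm=D^\pm-A^\pm$ and $\Db=D^++D^-$, and we assume that $\Db$ is invertible. Sums over $u,v$ run over ordered pairs. Let $\Cut_\pm(S,S')=\sum_{u\in S,v\in S'}A^\pm_{uv}$ and $\Vol(S)=\sum_{u\in S}\Db_{uu}$. The weights are always scaled so that $\Vol(V)=1$.

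The Euclidean norm is $|\cdot|$, the set of probability vectors in $\R^m$ is $\Delta_m$, and $x_+=\max\{x,0\}$. The standard Gaussian measure is $\gamma$, and $\varphi,\Phi$ are the one-dimensional density and distribution function. The expected maximum of $q$ independent standard Gaussians is denoted by $\mu_q$. Recall that $\mu_q\le\sqrt{2\ln q}$ and that $\mu_q\sim\sqrt{2\ln q}$ as $q\to\infty$. For $k\in\{3,4,\dots,\infty\}$ we set
\begin{equation}\label{eq:consts}
a=\frac1{k-1},\qquad \kappa=\frac{1+a}{1-a}\in[1,3],\qquad c_k=\sqrt{\frac{2(1-a)}{\pi}},\qquad \Psi(\e)=\sqrt{\e\ln(1/\e)},
\end{equation}
with $a=0$ for $k=\infty$, and $\Psi(0)=0$.

\subsection{Related literature on signed clustering and Gaussian partitions}

\paragraph{Signed clustering.}
Minimizing the number of violations is the correlation clustering problem \cite{BBC04}. On unweighted complete graphs it has constant-factor approximations; see \cite{GS26} for a recent one. On general graphs, the standard guarantees are a factor $O(\log|V|)$ for violations \cite{CGW05,DEFI06} and a factor $0.7666$ for agreements \cite{Swa04}. Neither gives a bound that tends to $0$ with $\e$ uniformly in $|V|$. The signed Cheeger inequalities of \cite{AL20}, including the higher-order ones, detect subgraphs that are nearly balanced, and so do not capture weak balance. The generalized Cheeger inequality of \cite{CKC16} concerns one cut and a pair of Laplacians; see also \cite{Tre13}.

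Our upper bounds use known techniques. Optimizing an eigenvalue over diagonal corrections goes back at least to \cite{DP93}, and Cheeger inequalities with optimized edge weights appear in \cite{KLT22,LTW23}. Rounding by the largest of several Gaussians is due to \cite{FJ97,KMS98}. Gaussian roundings that lose the square root of a logarithm are familiar from unique games, multicut and small-set expansion \cite{CMM06,SV09,RST10}, so an upper bound of order $\Psi(\e)$ will not surprise experts. Our reduction follows \cite{KKMO07}, with negative edges in the style of \cite{DMR09}. Raghavendra \cite{Rag08} showed that, under the Unique Games Conjecture, a semidefinite program is optimal for every constraint satisfaction problem over a fixed alphabet. His theorem does not say what that program achieves.

\paragraph{Gaussian partitions.}
For one set, half-spaces are the least sensitive to noise \cite{Bor85}. Applied to each cluster separately, this gives our lower bound only with $c_k/\sqrt2$ in place of $c_k$. To get the true constant one must treat the partition as a whole. The Standard Simplex Conjecture of Isaksson and Mossel \cite{IM12} predicts the optimal partition when the parts have equal measure, and its analogue for unequal measures is false \cite{HMN16}. Heilman and Tarter \cite{HT21} proved that optimal partitions into $q$ parts are $(q-1)$-dimensional. Milman and Neeman \cite{MN22} solved the corresponding problem for perimeter.

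In a fixed dimension and with a fixed number of parts, rescaled noise sensitivity converges to perimeter in a variational sense; see \cite{EO15} for the Euclidean case. This is not enough here, because our partitions have a number of parts that is polynomial in $1/\e$, and their measures are unequal. For one set, Neeman \cite{Nee14} converted noise sensitivity into perimeter with no loss in the constant, by smoothing and then thresholding at a random level. We extend his argument to partitions. The extension uses the subadditivity of noise sensitivity, which was exploited in \cite{KO12}.

\subsection{Summary of our main contributions}
\begin{enumerate}[label=(\roman*)]
\item We prove Cheeger inequalities for weak balance, for one cluster and for a whole partition, with sharp leading constants. They involve neither the size of the graph nor the sizes of the clusters. We also give a worst-case guarantee for a recursive form of SPONGE.
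\item For every $k\ge3$, and for an unrestricted number of clusters, we identify the best polynomial-time guarantee as $(c_k+o(1))\Psi(\e)$. The hardness statement assumes the Unique Games Conjecture. All other results are unconditional.
\item We show that the noise sensitivity of any Gaussian partition can be converted into perimeter with no loss in the constant, uniformly in the dimension and in the number of parts. This gives the Standard Simplex Conjecture to first order in the noise, with the same uniformity.
\end{enumerate}

\section{Problem setup}\label{sec:setup}

The cost of a partition, given as a labelling $c$ of $V$, is the weight of the violated edges,
\[
\cost(c)=\sum_{u,v}A^+_{uv}\one\{c_u\ne c_v\}+\sum_{u,v}A^-_{uv}\one\{c_u=c_v\}.
\]
Let $\opt_k(G)$ be the least cost with at most $k$ clusters, and let $\opt(G)=\opt_\infty(G)$. For a single cluster, define the Cheeger constant
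\[
h(G)=\min_{\emptyset\ne S\subseteq V}\frac{\Cut_+(S,V\setminus S)+\Cut_-(S,S)}{\Vol(S)}
=\min_{\emptyset\ne S\subseteq V}\frac{\one_S^\top(D^+-A)\one_S}{\one_S^\top\Db\one_S}.
\]
This ratio is the contribution of $S$ to the Balanced Normalized Cut. It does not charge for negative edges that leave $S$.

\subsection{Clustering via a regularized $k$-way Signed Laplacian}

For a symmetric matrix $W$ with $0\le W\le A^-$ entrywise, put
\[
L_k(W)=\frac1{1+a}\Big(L^++W+a\diag(W\one)\Big).
\]
At $W=A^-$, this family joins half the Signed Laplacian $\Db-A$ (for $a=1$, that is, $k=2$) to the Balanced Normalized Cut operator $D^+-A$ (for $k=\infty$). We regularize it by lowering the weights of negative edges, and by adding a diagonal matrix $\Gamma$ with $\Tr\Gamma=0$:
\begin{align*}
\lambda(G)&=\sup_{W}\ \lambda_{\min}\big(\Db^{-1/2}L_\infty(W)\,\Db^{-1/2}\big),\\
\Lambda_k(G)&=\sup_{W,\Gamma}\ \lambda_{\min}\big(\Db^{-1/2}(L_k(W)+\Gamma)\,\Db^{-1/2}\big).
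\end{align*}

\begin{remark}
Some regularization is necessary. Let $A^+$ be constant, let $A^-$ be a complete bipartite graph with equal sides, and give each total weight $1/2$. Then $\Db^{-1/2}(D^+-A)\Db^{-1/2}$ has smallest eigenvalue $0$, whereas $h(G)=1/4$.
\end{remark}

\begin{lemma}[Embedding form of the eigenvalues]\label{lem:dual}
With minima over families of vectors $(x_u)_{u\in V}$,
\begin{align}
\lambda(G)&=\min_{\sum_u\Db_{uu}|x_u|^2=1}\ \frac12\sum_{u,v}A^+_{uv}|x_u-x_v|^2+\sum_{u,v}A^-_{uv}\ip{x_u}{x_v}_+,\label{eq:dual1}\\
(1+a)\Lambda_k(G)&=\min_{|x_u|=1}\ \sum_{u,v}A^+_{uv}\big(1-\ip{x_u}{x_v}\big)+\sum_{u,v}A^-_{uv}\big(a+\ip{x_u}{x_v}\big)_+.\label{eq:dual2}
\end{align}
In particular, $0\le\lambda\le h\le1$, $\lambda\le\Lambda_\infty$ and $\Lambda_k\le\opt_k$.
\end{lemma}

\begin{proof}
For symmetric $B$, the smallest eigenvalue of $\Db^{-1/2}B\Db^{-1/2}$ is the minimum of $\Tr(BX)$ over the compact convex set $\{X\succeq0:\Tr(\Db X)=1\}$. By the minimax theorem, we may take the supremum over $W$ and $\Gamma$ first. The supremum over $\Gamma$ is infinite unless $X$ has constant diagonal, and the constant is $1$ because $\Vol(V)=1$. The supremum over $W$ produces the positive parts. Writing $X$ as a Gram matrix gives both formulas.

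To see that $\lambda\le h$, take $x=\one_S/\sqrt{\Vol(S)}$. To see that $\Lambda_k\le\opt_k$, map the clusters to unit vectors with pairwise inner products $-a$. The other inequalities are immediate.
\end{proof}

Both minimization problems are semidefinite programs. The clustering algorithm solves \eqref{eq:dual2}, draws independent standard Gaussian vectors $g_1,\dots,g_q$, and outputs
\begin{equation}\label{eq:round}
c_u=\arg\max_{i\le q}\ \ip{g_i}{x_u}.
\end{equation}

\subsection{Clustering via recursive SPONGE}

The second algorithm needs only one generalized eigenvector in each step. Fix $\tau>0$, start from a single cluster, and repeat the following steps while some negative edge joins two distinct nodes of one cluster.
\begin{enumerate}
\item Form $L^\pm$ and $D^+$ from the edges inside the current clusters, without rescaling the weights.
\item Find $x$ that minimizes the SPONGE-type quotient $x^\top(L^++\tau D^+)x\,/\,x^\top L^-x$.
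\item Among the threshold sets of $x$, choose the one with the smallest ratio of newly cut positive weight to newly cut negative weight. Split every cluster along this set.
\end{enumerate}
There are fewer than $|V|$ rounds. The output is the cheapest partition encountered.

\subsection{The Gaussian signed graph}\label{sec:gsg}

The following model plays the role of the hardest instance. A \emph{fractional partition} of $\R^N$ is a measurable map $F:\R^N\to\Delta_m$. For independent standard Gaussian vectors $X,Y$, define
\[
\Stab_\rho(F)=\E\big\langle F(X),F(\rho X+\sqrt{1-\rho^2}\,Y)\big\rangle,\qquad \NS_F(\alpha)=1-\Stab_{\cos\alpha}(F).
\]
The Gaussian signed graph has parameters $k$, $\e$ and $\omega\in(0,1)$. Its positive edges have total weight $1-\omega$ and join points with correlation $1-(1+a)\e$. Its negative edges have total weight $\omega$ and join points with correlation $-a$. The cost of $F$ is
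\begin{equation}\label{eq:gcost}
\cost(F)=(1-\omega)\big(1-\Stab_{1-(1+a)\e}(F)\big)+\omega\Stab_{-a}(F).
\end{equation}
We use fractional partitions $F:V\to\Delta_m$ of finite graphs in the same way, replacing $\one\{c_u=c_v\}$ by $\ip{F_u}{F_v}$ in the cost.

\section{Summary of main results}\label{sec:main}

\subsection{Cheeger inequalities and clustering guarantees}

\begin{theorem}[Cheeger inequality for weak balance]\label{thm:cheeger}
Every signed graph satisfies
\[
\lambda\le h\le\frac{1}{\sqrt\pi}\Psi(\lambda)+4\sqrt\lambda .
\]
\end{theorem}

\begin{theorem}[Clustering the whole graph]\label{thm:partition}
Let $3\le k\le\infty$ and suppose that $\Lambda_k(G)\le\e$, which holds in particular if $\opt_k(G)\le\e$. For a suitable $q=\e^{-1/(2\kappa)+o(1)}$, the partition \eqref{eq:round} satisfies
\[
\E\cost(c)\le(c_k+o(1))\Psi(\e).
\]
The $o(1)$ terms tend to $0$ with $\e$ and do not depend on $G$. The algorithm runs in time polynomial in $1/\e$ and the size of $G$.
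\end{theorem}

For $k=\infty$, this is the two-sided inequality $\Lambda_\infty\le\opt\le(\sqrt{2/\pi}+o(1))\Psi(\Lambda_\infty)$. Recursive SPONGE comes within a factor $O(\sqrt{\ln(1/\e)})$ of this guarantee.

\begin{theorem}[Worst-case guarantee for recursive SPONGE]\label{thm:sponge}
Let $\opt(G)\le\e$ with $0<\e\le1/4$. Recursive SPONGE with $\tau=\e$ returns a partition of cost at most $\sqrt\e\,(7+3\ln(1/\e))$.
\end{theorem}

\subsection{Optimality}

\begin{theorem}[The constants are sharp]\label{thm:sharp}
Let $3\le k\le\infty$ and $\delta\in(0,1)$. For every sufficiently small $\e>0$, there is a signed graph with
\[
\Lambda_k\le\e\qquad\text{and}\qquad\opt\ge(1-\delta)c_k\Psi(\e).
\]
For $k=\infty$, this graph also has $\lambda\le\e$ and $h\ge(1-\delta)\Psi(\e)/\sqrt\pi$.
\end{theorem}

\begin{theorem}[No efficient algorithm does better]\label{thm:hard}
Assume the Unique Games Conjecture. Let $3\le k<\infty$ and $\delta\in(0,1)$. For every sufficiently small $\e>0$, it is NP-hard to distinguish between the following two cases.
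\begin{enumerate}
\item Some partition of $G$ into $k$ clusters has cost at most $\e$.
\item For every $q$, every partition of $G$ into $q$ clusters has cost at least
\[
\max\Big\{(1-\delta)c_k\Psi(\e),\ \ \tfrac{\delta}{7}\,q^{-\kappa}-2\e\Big\}.
\]
\end{enumerate}
\end{theorem}

We comment on the terms in these statements.
\begin{enumerate}
\item Since $c_k\to c_\infty$, Theorem~\ref{thm:hard} shows that the constant in Theorem~\ref{thm:partition} is optimal for $k=\infty$ as well.
\item The factor $1-a=(k-2)/(k-1)$ in $c_k^2$ vanishes at $k=2$, where the answer has order $\sqrt\e$. The logarithm appears as soon as there are three clusters.
\item The number of output clusters in Theorem~\ref{thm:partition} has the optimal exponent. By the second term in the maximum, reaching cost $O(\Psi(\e))$ requires $\e^{-1/(2\kappa)+o(1)}$ clusters in the worst case. For $k=3$ this is $\e^{-1/6+o(1)}$.
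\item For $k=\infty$, the constant for a whole partition is $\sqrt2$ times the constant for one cluster.
\end{enumerate}

\paragraph{Noise sensitivity of Gaussian partitions.}
The factor $\sqrt2$ comes from the next theorem. For $v\in\Delta_m$, let $e_q(v)=\sum_i(v_i-1/q)_+$ be the mass in excess of $1/q$.

\begin{theorem}[Simplex partitions are optimal to first order]\label{thm:gauss}
For every $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. Let $q\ge2$ be an integer and let $0<\alpha\sqrt{\ln q}\le c(\delta)$. Then for all $N,m$ and all $F:\R^N\to\Delta_m$,
\[
\NS_F(\alpha)\ge\big(1-\delta-3e_q(\E F)\big)\,\frac{\alpha\mu_q}{\sqrt\pi}.
\]
\end{theorem}

The simplex partition $x\mapsto\arg\max_{i\le q}x_i$ has $e_q=0$ and noise sensitivity at most $\alpha\mu_q/\sqrt\pi$; see \eqref{eq:simplexNS}. So it is optimal up to a factor $1-\delta$ among all partitions whose parts have measure at most $1/q$.

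\section{Analysis of the spectral algorithms}\label{sec:upper}

We will use the elementary bound
\begin{equation}\label{eq:arccos}
\arccos(1-y)\le\sqrt{2y}+y\qquad(0\le y\le2),
\end{equation}
which is the inequality $\arcsin s\le s+s^2$ at $s=\sqrt{y/2}$. The Gaussian surface measure $\Area$ and the perimeter $\Per$ of a partition are defined in Appendix~\ref{app:tools}.

\subsection{Proof of Theorem~\ref{thm:cheeger}}

The lower bound is in Lemma~\ref{lem:dual}, and the upper bound is trivial for $\lambda>1/4$. Let $\e\in(0,1/4]$ satisfy $\e\ge\lambda$. It suffices to prove the upper bound with $\e$ in place of $\lambda$.

Take optimal vectors in \eqref{eq:dual1}, and write $x_u=r_ue_u$ with $r_u\ge0$ and $|e_u|=1$. Put $\rho_{uv}=\ip{e_u}{e_v}$ and $m_{uv}=\min\{r_u^2,r_v^2\}$. Since $m_{uv}\le r_ur_v$ and $2r_ur_v(1-\rho_{uv})\le|x_u-x_v|^2$, we have
\begin{equation}\label{eq:mbounds}
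\sum A^+_{uv}m_{uv}(1-\rho_{uv})\le\e,\qquad \sum A^-_{uv}m_{uv}(\rho_{uv})_+\le\e,\qquad \sum A^\pm_{uv}m_{uv}\le1 .
\end{equation}
Define $t\ge0$ by $\Phi(-t)=p:=\sqrt\e$. Then $t\le\sqrt{\ln(1/\e)}$ and $\varphi(t)\le(t+1)p$. For a standard Gaussian vector $g$ and $s>0$, let
\[
S=\{u:\ r_u^2>s,\ \ip g{e_u}\ge t\}.
\]
We have $\int_0^\infty\E\Vol(S)\,ds=p$.

\paragraph{1. Positive edges.}
By Theorem~\ref{thm:tools}(a), applied to a half-line,
\[
\int_0^\infty\Pp[u\in S,\ v\notin S]\,ds\le p\,(r_u^2-r_v^2)_++m_{uv}\frac{\varphi(t)}{\sqrt{2\pi}}\arccos\rho_{uv}.
\]
The Cauchy--Schwarz inequality gives
\[
\sum A^+_{uv}(r_u^2-r_v^2)_+=\tfrac12\sum A^+_{uv}|r_u-r_v|(r_u+r_v)\le\sqrt{2\e}.
\]
Together with \eqref{eq:arccos} and \eqref{eq:mbounds}, it also gives $\sum A^+_{uv}m_{uv}\arccos\rho_{uv}\le\sqrt{2\e}+\e$.

\paragraph{2. Negative edges.}
Two standard Gaussians with correlation $\rho$ both exceed $t$ with probability at most $p^2+p\rho_+$. For $\rho\ge0$ this follows from the Hermite expansion, and for $\rho<0$ from Slepian's inequality. By \eqref{eq:mbounds}, $\int_0^\infty\E\Cut_-(S,S)\,ds\le p(p+\e)$.

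\medskip
Dividing by $p$, we find a nonempty $S$ whose ratio is at most
\[
\sqrt{2\e}+(\sqrt{2\e}+\e)\frac{\sqrt{\ln(1/\e)}+1}{\sqrt{2\pi}}+\sqrt\e+\e\ \le\ \frac{\Psi(\e)}{\sqrt\pi}+4\sqrt\e .
\]
The last step uses $\sqrt\e\le1/2$ and $\Psi(\e)\le0.6$. \qed

\subsection{Proof of Theorem~\ref{thm:partition}}

We first compute a perimeter. For $b\in\R^q$, let $J_b(x)=\arg\max_i(x_i+b_i)$. The interface between the cells $i$ and $j$ has unit normal $(e_i-e_j)/\sqrt2$, where the $e_i$ are the coordinate vectors. Gaussian integration by parts gives $\E[X_i\one\{J_b(X)=i\}]=\Area(\partial\{J_b=i\})/\sqrt2$. Summing over $i$,
\begin{equation}\label{eq:simplexPer}
\sqrt2\,\Per(J_b)=\E X_{J_b(X)}.
\end{equation}
In particular, $\Per(J_0)=\mu_q/\sqrt2$. Summing Theorem~\ref{thm:tools}(a) over the cells then gives
\begin{equation}\label{eq:simplexNS}
\NS_{J_0}(\alpha)\le\alpha\mu_q/\sqrt\pi .
\end{equation}

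Take vectors in \eqref{eq:dual2} of value at most $(1+a)\e$, and put $\rho_{uv}=\ip{x_u}{x_v}$. An additive error $\e^2$ in solving the program affects only the $o(1)$ terms. Fix $\delta>0$ and let $q=\lceil\e^{-(1+\delta)/(2\kappa)}\rceil$. The vectors $(\ip{g_i}{x_u})_i$ and $(\ip{g_i}{x_v})_i$ are standard Gaussian vectors in $\R^q$ with correlation $\rho_{uv}$.

\paragraph{1. Positive edges.}
By \eqref{eq:simplexNS}, \eqref{eq:arccos} and Cauchy--Schwarz, their expected cost is at most
\[
\frac{\mu_q}{\sqrt\pi}\Big(\sqrt{2(1+a)\e}+2\e\Big)
\le(1+o(1))\sqrt{\frac{2(1+a)(1+\delta)}{\pi\kappa}}\,\Psi(\e)=(1+o(1))\sqrt{1+\delta}\,c_k\Psi(\e).
\]

\paragraph{2. Negative edges.}
Let $\xi=1/\ln(1/\e)$. The negative edges with $\rho_{uv}>-a+\xi$ have weight at most $2\e/\xi=o(\Psi(\e))$. Consider any other negative edge. Define $t$ by $\Phi(-t)=4(\ln q)/q$, so that $t^2=(2-o(1))\ln q$. Each of the two maxima in \eqref{eq:round} is below $t$ with probability at most $q^{-4}$. If both are at least $t$ and $c_u=c_v$, then $\ip{g_i}{x_u+x_v}\ge2t$ for some $i$. Since $|x_u+x_v|^2\le2(1-a+\xi)$,
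\[
\Pp[c_u=c_v]\le2q^{-4}+q\exp\Big(-\frac{t^2}{1-a+\xi}\Big)=q^{-\kappa+o(1)}\le\sqrt\e
\]
for small $\e$. The theorem follows on letting $\delta$ tend to $0$ sufficiently slowly. \qed

\subsection{Proof of Theorem~\ref{thm:sponge}}

The sweep argument is that of \cite{CKC16,Tre13}, and the recursion is modelled on \cite{Tre12}. Consider a round in which the negative weight inside the current clusters is $b>\sqrt\e$. Note that $b\ge2\e$.

Give independent uniform signs to the clusters of an optimal partition, and let $y\in\{\pm1\}^V$ be the resulting vector. Then $\E\,y^\top(L^++\e D^+)y\le2\e$ and $\E\,y^\top L^-y\ge b-\e\ge b/2$. Hence the minimizer $x$ has quotient at most $4\e/b$.

Put $z_u=x_u|x_u|$. This vector has the same threshold sets as $x$, and
\[
\tfrac12(x_u-x_v)^2\le|z_u-z_v|\le|x_u-x_v|\,(|x_u|+|x_v|).
\]
Summing over the remaining edges, we get $\sum A^-_{uv}|z_u-z_v|\ge x^\top L^-x$ and
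\[
\sum A^+_{uv}|z_u-z_v|\le\sqrt{2x^\top L^+x}\,\sqrt{4x^\top D^+x}\le\sqrt{2/\e}\ x^\top(L^++\e D^+)x .
\]
These two sums are the integrals, over all thresholds of $z$, of the negative and the positive weight that is cut. The chosen set therefore has ratio at most $4\sqrt{2\e}/b$.

If the round lowers $b$ to $b'$, it cuts positive weight at most $4\sqrt{2\e}\,(b-b')/b$. The fraction $(b-b')/b$ is at most $\min\{1,\ln(b/b')\}$. So when $b$ first drops to $\sqrt\e$ or below, the cost is at most
\[
\sqrt\e+4\sqrt{2\e}\,\big(1+\ln(1/\sqrt\e)\big)\le\sqrt\e\,(7+3\ln(1/\e)).
\]
This proves the theorem. \qed

\section{Noise sensitivity of Gaussian partitions}\label{sec:gauss}

Theorem~\ref{thm:gauss} will follow from the multi-bubble theorem of Milman and Neeman, together with the next result. It is essential that $K$ depends on neither $N$ nor $m$.

\begin{theorem}[From noise sensitivity to perimeter]\label{thm:lossless}
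For every $\delta\in(0,1)$ there is $K=K(\delta)$ with the following property. For every $F:\R^N\to\Delta_m$ and $0<\alpha\le1/K$, there is a partition $g:\R^N\to\{0,1,\dots,m\}$ such that
\[
\Per(g)\le(1+\delta)\sqrt{\frac\pi2}\ \frac{\NS_F(\alpha)}{\alpha},
\]
and the law of $g(X)$ is within total variation distance $K\NS_F(\alpha)$ of $\E F$.
\end{theorem}

Smoothing and thresholding gives the right constant where only two parts meet, but it may lose a constant factor where three or more meet. Section~\ref{sec:scale} finds a scale at which the noise sensitivity is almost additive. Section~\ref{sec:triple} shows that three parts rarely meet at that scale. Section~\ref{sec:rounding} constructs $g$, and Section~\ref{sec:finish} deduces Theorem~\ref{thm:gauss}.

Throughout, $\nu=\NS_F$ and $r_0=\nu(\alpha)/\alpha$. We fix an integer $B\ge4$, to be chosen later, and assume that $2B^{2B}\alpha\le\pi/2$.

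\subsection{Choosing a scale}\label{sec:scale}

Let $Z$ be an $N\times3$ matrix of independent standard Gaussians. Given finitely many distinct unit vectors $e\in\R^3$, draw a label $c(e)$ from the distribution $F(Ze)$ for each of them, independently given $Z$. If $e$ and $e'$ are at angle $x>0$, then $\Pp[c(e)\ne c(e')]=\nu(x)$.

Suppose that $e'$ lies on the shorter arc from $e$ to $e''$, at angles $x$ and $x'$ from its ends. The quantity
\[
\one\{c(e)\ne c(e')\}+\one\{c(e')\ne c(e'')\}-\one\{c(e)\ne c(e'')\}
\]
is nonnegative, and it is at least $1$ when the middle label differs from both of the others. Hence
\begin{equation}\label{eq:defect}
\Pp\big[c(e')\notin\{c(e),c(e'')\}\big]\le\nu(x)+\nu(x')-\nu(x+x').
\end{equation}
In particular, $\nu$ is subadditive. The Hermite expansion gives $\nu(x)=1-\sum_jw_j\cos^jx$ with $w_j\ge0$, so $\nu$ is also nondecreasing on $(0,\pi/2]$.

\begin{lemma}[Almost additivity]\label{lem:scale}
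There is an integer multiple $\beta$ of $\alpha$, with $\alpha\le\beta\le B^{2B-1}\alpha$, such that
\[
\nu(x)+\nu(x')-\nu(x+x')\le22\,r_0\beta/B\qquad\text{whenever }x,x'>0\text{ and }x+x'\le4\beta .
\]
Moreover, $\nu(\beta)\le r_0\beta$.
\end{lemma}

\begin{proof}
Let $\alpha_j=B^{2j}\alpha$ and $r_j=\nu(\alpha_j)/\alpha_j$ for $0\le j\le B$. By subadditivity, $r_0\ge r_1\ge\dots\ge r_B\ge0$. So some $j<B$ has $r_j-r_{j+1}\le r_0/B$. Set $\beta=B\alpha_j$, so that $\alpha_{j+1}=B\beta$. Subadditivity gives $\nu(\beta)\le r_0\beta$.

Let $0<x\le4\beta$. By monotonicity and subadditivity,
\begin{align*}
\nu(x)&\le\lceil x/\alpha_j\rceil\,\nu(\alpha_j)\le r_jx+r_0\beta/B,\\
\nu(x)&\ge\frac{\nu(\alpha_{j+1})}{\lceil\alpha_{j+1}/x\rceil}\ge r_{j+1}\,x\,(1-4/B)\ge r_jx-20\,r_0\beta/B .
\end{align*}
All angles used here are at most $2\alpha_{j+1}\le\pi/2$. Now apply the first bound to $x$ and $x'$, and the second to $x+x'$.
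\end{proof}

\subsection{Three parts rarely meet}\label{sec:triple}

With $\beta$ from Lemma~\ref{lem:scale}, smooth $F$ by setting
\[
H(z)=\E F\big(\sqrt{\cos\beta}\,z+\sqrt{1-\cos\beta}\,Y\big)\in\Delta_m .
\]
Then $\E H=\E F$ and $\nu(\beta)=\E[1-|H(X)|^2]$.

\begin{lemma}\label{lem:triple}
Draw a standard Gaussian vector $X$, and then three independent labels from $H(X)$. The probability that these labels are all distinct is at most $132\,r_0\beta/B$.
\end{lemma}

\begin{proof}
Let $x_1,x_2,x_3\in\R^3$ be unit vectors with pairwise angles $\beta$. The three labels have the same joint law as $c(x_1),c(x_2),c(x_3)$. In the affine plane through these points, define
\[
o=\tfrac13(x_1+x_2+x_3),\qquad y_i=3o-2x_i\quad(i=1,2,3).
\]
Thus $o$ lies between $x_i$ and $y_i$, and $x_i$ is the midpoint of $y_j$ and $y_l$ whenever $\{i,j,l\}=\{1,2,3\}$. This gives seven points and six collinear triples. Project the points radially to the unit sphere and label them as in Section~\ref{sec:scale}. Call a triple \emph{bad} if its middle label differs from both of its outer labels.

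Each of the six segments has length at most $2\beta$. The plane is at distance $|o|\ge1/\sqrt3$ from the origin, so each segment projects to an arc of length at most $4\beta$. By \eqref{eq:defect} and Lemma~\ref{lem:scale}, each triple is bad with probability at most $22\,r_0\beta/B$.

It remains to show that some triple is bad if $c(x_1),c(x_2),c(x_3)$ are distinct. Suppose that none is. The label $c(o)$ differs from at least two of these three labels, say from $c(x_1)$ and $c(x_2)$. The triples $(x_1,o,y_1)$ and $(x_2,o,y_2)$ force $c(y_1)=c(y_2)=c(o)$. Then the triple $(y_2,x_1,y_3)$ forces $c(y_3)=c(x_1)$, while the triple $(y_1,x_2,y_3)$ forces $c(y_3)=c(x_2)$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lossless}}\label{sec:rounding}

Discard the labels $i$ with $\E F_i=0$. If only one label remains, take $g$ constant. Otherwise, every $H_i$ is smooth and takes values in $(0,1)$. Put $y_i=\Phi^{-1}(H_i)$. Gaussian integration by parts gives
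\[
\nabla H_i(z)=\sqrt{\frac{\cos\beta}{1-\cos\beta}}\ \E\Big[Y\,F_i\big(\sqrt{\cos\beta}\,z+\sqrt{1-\cos\beta}\,Y\big)\Big].
\]
Among $[0,1]$-valued functions of $Y$ with mean $H_i(z)$, the correlation with a given linear function is largest for the indicator of a half-space. So the expectation above has norm at most $\varphi(y_i(z))$. Since $1/\cos\beta\ge1+\beta^2/2$, we obtain the standard estimate \cite{BL96}
\begin{equation}\label{eq:lip}
|\nabla y_i|\le\sqrt2/\beta .
\end{equation}

Fix $T\ge1$ and let $\zeta=\Phi(-T-1)$. Define the open sets
\[
\calC_{ij}=\{H_i+H_j>1-\zeta\}\quad(i\ne j),\qquad\calC=\bigcup_{i\ne j}\calC_{ij}.
\]
If $z\notin\calC$, three independent labels from $H(z)$ are distinct with probability at least $\zeta^2$. By Lemma~\ref{lem:triple},
\begin{equation}\label{eq:dirty}
\gamma(\R^N\setminus\calC)\le\frac{132\,r_0\beta}{B\zeta^2}.
\end{equation}

\paragraph{1. The random partition.}
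Let $w(t)=\Phi(t)\Phi(-t)$ and $I_T=\int_0^Tw(t)\,dt$. Since $\int_{\R}w=\mu_2=1/\sqrt\pi$, we have $I_T\to1/(2\sqrt\pi)$ as $T\to\infty$. Choose $t\in(0,T)$ with density $w/I_T$. Independently, order the labels either increasingly or decreasingly, with equal probability. Define $g(z)$ by the first of the following rules that applies.
\begin{itemize}
\item If $y_i(z)>t$ for some $i$, let $g(z)=i$. Such an $i$ is unique, because $H_i(z)>1/2$.
\item If $y_j(z)>-t-1$ for some $j$, let $g(z)$ be the last such $j$ in the chosen order.
\item Let $g(z)=0$.
\end{itemize}
The map $g$ is locally constant outside the level sets $\{y_i=t\}$ and $\{y_i=-t-1\}$. By Sard's theorem, these are smooth hypersurfaces for almost every $t$. For such $t$, the perimeter $\Per(g)$ is at most the $\Area$ of the set where $g$ is not locally constant.

\paragraph{2. The interface where two parts meet.}
Consider $\calC_{ij}$, where $i$ comes before $j$ in the order. On this set, every other label $l$ has $H_l<\zeta$, so $y_l<-t-1$. Where $y_i>t$, we have $g=i$. Where $y_i\le t$, we have
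\begin{equation}\label{eq:second}
H_j>\Phi(-t)-\zeta\ge\Phi(-t-1)\ge\zeta ,
\end{equation}
because $\Phi(-t)\ge2\Phi(-t-1)$ for $t\ge0$. In that case $g=j$, by either the first or the second rule. So within $\calC_{ij}$, the interface is contained in $\{y_i=t\}$.

Inequality \eqref{eq:second} does not depend on the order. It shows that a point of $\{y_i=t\}$ lies in $\calC_{ij}$ for at most one $j$. That $j$ comes after $i$ in exactly one of the two orders. Averaging over the order, we get
\begin{equation}\label{eq:split}
\E[\Per(g)\mid t]\le\frac12\sum_i\Area\{y_i=t\}+\sum_i\Area\big(\{y_i\in\{t,-t-1\}\}\setminus\calC\big).
\end{equation}

\paragraph{3. Averaging over the threshold.}
At most one $H_i$ exceeds $1/2$ at any point, and $2H_i(1-H_i)\le1-|H|^2$. By the coarea formula and \eqref{eq:lip},
\[
\frac12\sum_i\int_0^T\Area\{y_i=t\}\,w(t)\,dt
\le\frac{\sqrt2}{2\beta}\,\E\sum_iH_i(1-H_i)\one\{H_i>1/2\}
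\le\frac{\sqrt2\,\nu(\beta)}{4\beta}\le\frac{\sqrt2}{4}\,r_0 .
\]
For the second sum in \eqref{eq:split}, note that $w\le1/4$ and that $t$ and $-t-1$ range over disjoint intervals. At each point, at most $1/\zeta$ labels have $y_i>-T-1$. By the coarea formula, \eqref{eq:lip} and \eqref{eq:dirty}, the integral of the second sum against $w$ is at most
\[
\frac14\cdot\frac{\sqrt2}\beta\cdot\frac{\gamma(\R^N\setminus\calC)}{\zeta}\le\frac{\sqrt2}{4}\,r_0\cdot\frac{132}{B\zeta^3}.
\]
Therefore
\[
\E\Per(g)\le\frac{\sqrt2}{4I_T}\Big(1+\frac{132}{B\zeta^3}\Big)r_0 .
\]
The first factor tends to $\sqrt{\pi/2}$ as $T\to\infty$. Choose $T$ and then $B$, depending only on $\delta$, so that the right-hand side is at most $(1+\delta)\sqrt{\pi/2}\,r_0$. Fix a threshold and an order for which $\Per(g)$ obeys this bound.

\paragraph{4. The measures of the parts.}
Set $H_0=0$. If $\max_iH_i>\Phi(T)$, then $g$ is the maximizing label, and $1-H_g\le1-|H|^2$. Otherwise, $1-|H|^2\ge\Phi(-T)\ge\zeta$. In both cases $1-H_g\le(1-|H|^2)/\zeta$.

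A label drawn from $H(X)$ has law $\E F$, and it differs from $g(X)$ with probability
\[
\E[1-H_{g(X)}(X)]\le\nu(\beta)/\zeta\le B^{2B}\nu(\alpha)/\zeta .
\]
So the theorem holds with $K=2B^{2B}/\zeta$. This choice also ensures that $2B^{2B}\alpha\le\pi/2$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:finish}

\begin{lemma}[Perimeter of a partition with small parts]\label{lem:profile}
If $g$ is a finite partition of $\R^N$ whose parts have measures $v=(v_i)$, then $\sqrt2\Per(g)\ge(1-3e_q(v))\mu_q$ for every integer $q\ge2$.
\end{lemma}

\begin{proof}
Discard the parts of measure zero. By Theorem~\ref{thm:MN} and \eqref{eq:simplexPer}, we have $\sqrt2\Per(g)\ge\E X_{J_b(X)}$ for some $b$ such that $J_b(X)$ has law $v$. Let $J$ be any random label with law $v$, coupled to $X$ in any way. Then $X_J+b_J\le X_{J_b}+b_{J_b}$ and $\E b_J=\E b_{J_b}$. Hence $\sqrt2\Per(g)\ge\E X_J$.

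We now construct $J$. The numbers $\min\{qv_i,1\}$ lie in $[0,1]$ and sum to $q(1-e_q(v))\le q$. So they are the inclusion probabilities of a random set $Q$ of at most $q$ labels, which we take to be independent of $X$. Given $Q$, with probability $|Q|/q$ let $J=\arg\max_{i\in Q}X_i$. This produces the label $i$ with probability $\min\{v_i,1/q\}$. In the remaining case, choose $J$ independently of $X$ so that its overall law is $v$. Then $\E X_J=\E[|Q|\mu_{|Q|}]/q$, where $\mu_0=0$.

The increments $\mu_{r+1}-\mu_r=\int\Phi^r(1-\Phi)$ decrease for $r\ge1$, and $\mu_1=0$. Thus, for $0\le r\le q$,
\[
\frac{r\mu_r}{q}\ge\frac{r(r-1)}{q(q-1)}\,\mu_q\ge\Big(1-3\Big(1-\frac rq\Big)\Big)\mu_q .
\]
Take $r=|Q|$ and average.
\end{proof}

To prove Theorem~\ref{thm:gauss}, let $K=K(\delta/2)$ and $c(\delta)=\delta/(9K)$. Then $\alpha\le1/K$. We may assume that $\nu(\alpha)\le\alpha\mu_q$, since otherwise there is nothing to prove. It follows that $3K\nu(\alpha)\le\delta/2$.

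The function $e_q$ is $1$-Lipschitz for the total variation distance. Theorem~\ref{thm:lossless} and Lemma~\ref{lem:profile} therefore give
\[
\Big(1+\frac\delta2\Big)\sqrt\pi\ \frac{\nu(\alpha)}{\alpha}\ge\sqrt2\Per(g)\ge\Big(1-3e_q(\E F)-\frac\delta2\Big)\mu_q ,
\]
which implies the claim. \qed

\section{Lower bounds for signed clustering}\label{sec:lower}

\subsection{The cost of the Gaussian signed graph}

\begin{proposition}\label{prop:gcost}
Fix $3\le k\le\infty$ and $\omega\in(0,1/6)$. For all sufficiently small $\e$, all $N,m$ and all $F:\R^N\to\Delta_m$, the cost \eqref{eq:gcost} satisfies
\[
\cost(F)\ge(1-6\omega)c_k\Psi(\e)\qquad\text{and}\qquad\cost(F)\ge\omega m^{-\kappa}.
\]
\end{proposition}

\begin{proof}
Let $v=\E F$. Since $F_i^{1-a}\ge F_i$, Theorem~\ref{thm:tools}(c) gives
\[
\Stab_{-a}(F)\ge\sum_iv_i^{2/(1-a)}=\sum_iv_i^{1+\kappa}.
\]
By convexity this is at least $m^{-\kappa}$, which proves the second bound. It is also at least $q^{-\kappa}e_q(v)$ for every $q$. We take $q=\lfloor(\sqrt\e\ln(1/\e))^{-1/\kappa}\rfloor$.

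If $e_q(v)\ge\omega$, then $\cost(F)\ge\omega^2\sqrt\e\ln(1/\e)$, which exceeds $c_k\Psi(\e)$ for small $\e$.

If $e_q(v)<\omega$, let $\alpha=\arccos(1-(1+a)\e)$. As $\e\to0$, we have $\alpha\sim\sqrt{2(1+a)\e}$, $\mu_q^2\sim\ln(1/\e)/\kappa$ and $\alpha\sqrt{\ln q}\to0$. Theorem~\ref{thm:gauss} with $\delta=\omega$ gives
\[
\cost(F)\ge(1-\omega)(1-4\omega)\frac{\alpha\mu_q}{\sqrt\pi}\ge(1-5\omega-o(1))\,c_k\Psi(\e).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take $\omega=\delta/7$. We discretize the Gaussian signed graph, in the manner of \cite{FS02}. Divide $\R^N$ into finitely many cones of positive measure and small angular diameter. Make each cone a vertex, and let $A^\pm_{uv}$ be the weight of the Gaussian edges of that sign from $u$ to $v$. A fractional partition of this graph is a fractional partition of $\R^N$ with the same cost. So Proposition~\ref{prop:gcost} gives the bound on $\opt$.

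Choose a unit vector $x_u$ in each cone. If $X$ and $X'$ have correlation $\rho$, the cosine of their angle tends to $\rho$ in probability as $N\to\infty$. For large $N$ and narrow cones, the objective in \eqref{eq:dual2} is therefore arbitrarily close to $(1-\omega)(1+a)\e$. Hence $\Lambda_k\le\e$.

Now let $k=\infty$. Then $\lambda\le\Lambda_\infty\le\e$. Let $f:\R^N\to[0,1]$ have mean $p>0$. When $f$ is the indicator of a union of cones, its ratio in the definition of $h$ is
\begin{equation}\label{eq:ratio}
(1-\omega)\big(1-\Stab_{1-\e}(f)/p\big)+\omega p .
\end{equation}
If $p\ge p_0:=\sqrt\e\ln(1/\e)$, the second term exceeds $\Psi(\e)$ for small $\e$.

Otherwise, $p=\Phi(-t)$ with $t\ge t_0:=-\Phi^{-1}(p_0)\sim\sqrt{\ln(1/\e)}$. Let $X,Y$ be independent standard Gaussians and let $\sigma=\sqrt{1-(1-\e)^2}\sim\sqrt{2\e}$. Given $X\ge t$, the excess $X-t$ is stochastically dominated by an exponential variable of rate $t_0$. By Theorem~\ref{thm:tools}(b),
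\begin{align*}
1-\Stab_{1-\e}(f)/p&\ge\Pp\big[(1-\e)X-\sigma Y<t\mid X\ge t\big]\ge\Pp\big[X-t<\sigma Y\mid X\ge t\big]\\
&\ge\E\big[1-e^{-t_0\sigma Y_+}\big]=(1-o(1))\frac{t_0\sigma}{\sqrt{2\pi}}=(1-o(1))\frac{\Psi(\e)}{\sqrt\pi}.
\end{align*}
In both cases, \eqref{eq:ratio} is at least $(1-\delta)\Psi(\e)/\sqrt\pi$ for small $\e$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Give $[k]^R$ the uniform measure. A function $F:[k]^R\to\R^m$ has the orthogonal (Efron--Stein) decomposition $F=\sum_{S\subseteq[R]}F^S$. Put
\[
\Stab_\rho(F)=\sum_S\rho^{|S|}\,\E|F^S|^2,\qquad\Inf_i^{\le d}(F)=\sum_{S\ni i,\ |S|\le d}\E|F^S|^2 .
\]
Let $y$ be obtained from a uniform $x$ by changing each coordinate, independently with probability $s$, to a uniformly random different symbol. Then $\E\ip{F(x)}{F(y)}=\Stab_{1-(1+a)s}(F)$. The following consequence of the invariance principle is standard; compare \cite{IM12}.

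\begin{lemma}[Transfer to Gaussian space]\label{lem:transfer}
Given $k,m$, $\rho_0<1$ and $\e>0$, there are $d$ and $\theta>0$ with the following property. If $F:[k]^R\to\Delta_m$ has $\Inf_i^{\le d}(F)\le\theta$ for all $i$, then there is $\widetilde F:\R^{(k-1)R}\to\Delta_m$ with $|\Stab_\rho(F)-\Stab_\rho(\widetilde F)|\le\e$ for all $|\rho|\le\rho_0$.
\end{lemma}

\begin{proof}
Let $P=\sum_{|S|\le d}(1-\xi)^{|S|}F^S$. The sum without the degree restriction is an average of values of $F$, so it lies in $\Delta_m$. Hence $\E\dist(P,\Delta_m)^2\le(1-\xi)^{2d}$. Choose $\xi$ small and then $d$ large, so that this is at most $\e^2/32$ and $|\Stab_\rho(F)-\Stab_\rho(P)|\le\e/2$ for $|\rho|\le\rho_0$.

The Gaussian version $\widetilde P$ of $P$, defined in Appendix~\ref{app:tools}, has the same stabilities as $P$. By Theorem~\ref{thm:inv}, $\E\dist(\widetilde P,\Delta_m)^2\le\e^2/16$ when $\theta$ is small. Let $\widetilde F$ be the nearest point of $\Delta_m$ to $\widetilde P$. Both functions have $L^2$ norm at most $1$, and they are within $\e/4$ of each other in $L^2$. So their stabilities differ by at most $\e/2$.
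\end{proof}

Let $\omega=\delta/7$ and $m=\lceil1/\e\rceil$. Choose $d,\theta$ so that Lemma~\ref{lem:transfer} holds with $\rho_0=\max\{a,1-(1+a)\e\}$ for every number of labels up to $m$. Let $0<\eta<\min\{\omega\e/2,\ \e\theta^2/(4d)\}$. We reduce from a unique game on $\mathcal V\cup\mathcal W$ with alphabet $[R]$, whose value is either at least $1-\eta$ or at most $\eta$.

\paragraph{1. The signed graph.}
The vertex set is $\mathcal W\times[k]^R$, and the weights are the probabilities in the following experiment. Choose a uniform $v\in\mathcal V$ and two independent uniform edges $(v,w)$ and $(v,w')$, with permutations $\pi$ and $\pi'$. Choose a uniform $x\in[k]^R$. With probability $1-\omega$, generate $y$ with $s=\e$ and use the sign $+$. With probability $\omega$, generate $y$ with $s=1$ and use the sign $-$. Output the edge between $(w,x\circ\pi)$ and $(w',y\circ\pi')$ with that sign.

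\paragraph{2. Completeness.}
Let $\ell$ be a labelling of value at least $1-\eta$. Put the vertex $(w,x)$ in the cluster $x_{\ell(w)}\in[k]$. With probability at least $1-2\eta$, both chosen edges of the game are satisfied. The two endpoints then lie in the clusters $x_{\ell(v)}$ and $y_{\ell(v)}$. So the cost is at most $(1-\omega)\e+2\eta\le\e$.

\paragraph{3. Soundness.}
Suppose that the game has value at most $\eta$. Consider first a partition, possibly fractional, into $q\le m$ clusters. It consists of functions $F_w:[k]^R\to\Delta_q$. Let $F_v(x)$ be the average of $F_w(x\circ\pi)$ over the edges at $v$. The cost of the partition is
\begin{equation}\label{eq:ugcost}
\E_v\Big[(1-\omega)\big(1-\Stab_{1-(1+a)\e}(F_v)\big)+\omega\Stab_{-a}(F_v)\Big].
\end{equation}

Call $v$ \emph{influential} if $\Inf^{\le d}_i(F_v)>\theta$ for some $i$, and give it such a label $i$. Influences are convex and at most $1$. Hence at least a fraction $\theta/2$ of the edges at $v$ have $\Inf^{\le d}_{\pi^{-1}(i)}(F_w)\ge\theta/2$. Each $w$ has at most $2d/\theta$ coordinates with influence this large; label $w$ by a random one of them, if there is one. In expectation, this satisfies at least a fraction $\theta^2/(4d)$ of the edges at every influential $v$. By the choice of $\eta$, at most a fraction $\e$ of the vertices $v$ are influential.

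For every other $v$, Lemma~\ref{lem:transfer} shows that the bracket in \eqref{eq:ugcost} is within $\e$ of the cost of a fractional partition of the Gaussian signed graph into $q$ parts. By Proposition~\ref{prop:gcost}, \eqref{eq:ugcost} is at least
\[
\max\big\{(1-6\omega)c_k\Psi(\e),\ \omega q^{-\kappa}\big\}-2\e .
\]

Finally, let $q>m$. Then $\omega q^{-\kappa}-2\e<0$. Merging the clusters at random into $m$ groups raises the expected cost by at most $1/m\le\e$. So the cost is at least $(1-6\omega)c_k\Psi(\e)-3\e$. Since $3\e\le\omega c_k\Psi(\e)$ for small $\e$, the theorem follows in both cases. \qed

\begin{remark}[Disjoint supports]\label{rem:simple}
Theorems~\ref{thm:sharp} and~\ref{thm:hard} remain true, up to an arbitrarily small additive error, for loopless graphs in which $A^+$ and $A^-$ have disjoint supports. Let $P^+$ and $P^-$ be the adjacency matrices of a large Paley graph and of its complement, each scaled to total weight $1$. Replace $A^\pm$ by $A^\pm\otimes P^\pm$. This does not increase $\opt_k$ or $\Lambda_k$.

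A partition of the new graph induces a fractional partition of the old one. By the expander mixing lemma, their costs differ by at most $\xi$, the largest absolute value of a nontrivial normalized eigenvalue of $P^\pm$. Likewise, the ratio of a set differs by at most $\xi$ from that of the induced fractional set. Our lower bounds were proved for fractional partitions and fractional sets, and $\xi$ can be made arbitrarily small.
\end{remark}

\section{Concluding remarks and future research directions}\label{sec:concl}

A regularized eigenvalue measures the distance of an arbitrary signed graph from weak balance, up to a loss that we have determined to first order. Under the Unique Games Conjecture, no efficient method has a smaller loss.

Several questions remain. We do not know whether the extra factor $\sqrt{\ln(1/\e)}$ in Theorem~\ref{thm:sponge} can be avoided by a method that uses one eigenvector at a time. Our constants describe the limit $\e\to0$, and finding the optimal guarantee at a fixed $\e$ seems to require exact information about the most stable Gaussian partitions. It would also be useful to know which properties of a network, short of a stochastic block model, allow a good partition into exactly $k$ clusters to be found.

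\appendix
\section{Summary of the technical tools}\label{app:tools}

\subsection{Gaussian inequalities}

We write $\Area$ for the $(N-1)$-dimensional Hausdorff measure on $\R^N$, weighted by the standard Gaussian density. For a finite partition $g$ into sets of locally finite perimeter, let $\Per(g)=\frac12\sum_i\Area(\partial^*\{g=i\})$, where $\partial^*$ is the reduced boundary. Thus each interface is counted once.

\begin{theorem}\label{thm:tools}
Let $X,X'$ be standard Gaussian vectors with correlation $\rho\in[-1,1]$.
\begin{enumerate}[label=(\alph*)]
\item \emph{(Ledoux \cite{Led94})} For every set $\Omega$ of locally finite perimeter,
\[
\Pp[X\in\Omega,\ X'\notin\Omega]\le\frac{\arccos\rho}{\sqrt{2\pi}}\Area(\partial^*\Omega).
\]
\item \emph{(Borell \cite{Bor85})} If $\rho\ge0$, then among functions $f:\R^N\to[0,1]$ with a given mean, $\E f(X)f(X')$ is largest for the indicator of a half-space.
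\item \emph{(Reverse hypercontractivity \cite{Bor82})} If $|\rho|\le a<1$ and $f\ge0$, then
\[
\E f(X)f(X')\ge\big(\E f(X)^{1-a}\big)^{2/(1-a)}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) are usually stated for $\rho\ge0$. For $\rho<0$, part (a) follows by halving the angle, and part (c) follows from the two-function form applied to $f(x)$ and $f(-x)$.

\begin{theorem}[Gaussian multi-bubble theorem \cite{MN22}]\label{thm:MN}
Let $v\in\Delta_q$ have positive entries. There is $b\in\R^q$ such that the partition $J_b(x)=\arg\max_i(x_i+b_i)$ of $\R^q$ has cell measures $v$. Every partition $g$ of any $\R^N$ with cell measures $v$ satisfies $\Per(g)\ge\Per(J_b)$.
\end{theorem}

The theorem is stated in \cite{MN22} for $N\ge q-1$. Smaller $N$ is covered by adding dummy coordinates.

\subsection{The invariance principle and unique games}

Fix an orthonormal basis $1,\chi_1,\dots,\chi_{k-1}$ of the real functions on $[k]$. Every $P:[k]^R\to\R^m$ is a polynomial in the variables $\chi_j(x_i)$, in which each monomial has at most one factor for each $i$. Its \emph{Gaussian version} $\widetilde P$ is obtained by replacing these variables with independent standard Gaussians.

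\begin{theorem}[Invariance principle \cite{MOO10,IM12}]\label{thm:inv}
Fix $k,m,d$ and a Lipschitz function $\Theta:\R^m\to\R$. Then $|\E\Theta(P)-\E\Theta(\widetilde P)|\to0$ as $\max_i\Inf_i^{\le d}(P)\to0$, uniformly over $R$ and over all $P$ of degree at most $d$ with $\E|P|^2\le1$.
\end{theorem}

The conclusion also holds for $\Theta=\dist(\cdot,\Delta_m)^2$. Indeed, each truncation $\min\{\Theta,C\}$ is Lipschitz, and hypercontractivity bounds the fourth moments of $P$ and $\widetilde P$ in terms of $k,m,d$.

A \emph{unique game} is a bipartite multigraph on $\mathcal V\cup\mathcal W$, regular on the side $\mathcal V$, with a permutation $\pi$ of $[R]$ on each edge. A labelling $\ell$ satisfies the edge $(v,w)$ if $\pi(\ell(w))=\ell(v)$. The value of the game is the largest fraction of edges that a labelling can satisfy. The Unique Games Conjecture \cite{Kho02}, in the form used in \cite{KKMO07}, states that for every $\eta>0$ there is $R$ such that it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.

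\end{document}
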